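\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}

\newcommand{\E}{\mathbb{E}^*}
\newcommand{\Var}{\mathbb{V}^*}
\newcommand{\Prob}{\mathbb{P}^*}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{A Short Proof of a Failure Bound for the \\ Adaptive Trapezoidal Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{adaptive trapezoidal method} refines its grid until two trapezoidal rules agree to within a tolerance.
Fisher, Oates, Powell and Teckentrup gave a lower bound for the probability that the true error nevertheless exceeds this tolerance, when the integrand is a Gaussian process with piecewise linear conditional mean.
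Their proof quotes a classification of such processes and continues through Wiener process calculations and the law of a random tree.
We derive the same strict inequality, with the same constant, directly from the hypothesis on the conditional mean.
One lemma suffices: the mean square error of any trapezoidal rule equals the error of that rule on a fixed parabola.
The argument also removes the requirement that intervals be split into an even number of parts.
\end{abstract}

\section{Introduction}
\label{sec: intro}

This note concerns the reliability of an adaptive method for computing
\begin{equation}
I(f^*) \defeq \int_a^b f^*(x) \, \mathrm{d}x \label{eq: integral}
\end{equation}
from finitely many values of a continuous integrand $f^* : [a,b] \rightarrow \mathbb{R}$.
Such a method stops when an error estimate falls below a tolerance $\tau$, and there are always integrands for which the estimate is misleading \citep{Lyness1983,Clancy2014}.
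If $f^*$ is modelled as a stochastic process, as it is in \emph{Bayesian cubature} (BC), then one can ask how probable those integrands are.
Three strands of earlier work bear on this question.

\paragraph{Non-Adaptive Rules:}
Under Wiener measure, the trapezoidal rule is the conditional mean of \eqref{eq: integral} and the variance of its error is classical \citep{Suldin1959,Diaconis1988,Ritter2000}.
It is also a standard fact of BC that the conditional variance of the integral is the error of the cubature rule on the so-called kernel mean \citep[see][Sec.~2.2.1]{Mahsereci2026}.
We use that idea and include its one-line proof.

\paragraph{Piecewise Linear Conditional Means:}
Processes whose conditional means interpolate linearly are known as \emph{harnesses}, after \citet{Hammersley1967}.
Williams showed that continuous harnesses on the half-line are Brownian motions with drift \citep[see][]{Mansuy2005}.
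Covariance functions of the associated piecewise linear form appear in \citet{Bryc2012} and \citet{Karvonen2026}.
The covariance that we compute is therefore a familiar one, although none of these results is assumed.

\paragraph{Adaptive Rules:}
\citet[Prop.~3.1]{Fisher2019} bounded from below the probability that the adaptive trapezoidal method misses its tolerance under such a model.
Theirs is the only proof of that bound known to us.
We borrow two ideas from it.
One is to single out the runs that stop at the first step.
The other is to condition on the final grid, a device that is also standard in information-based complexity \citep{Traub1988}.

\paragraph{Outline:}
Our contribution is a simpler, self-contained proof of the bound of \citet{Fisher2019}.
Section~\ref{sec: background} describes the method and the model.
Section~\ref{sec: result} states the bound and compares the two arguments.
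The complete proof occupies Appendix~\ref{sec: proof}.

\section{Background}
\label{sec: background}

The method is defined in Section~\ref{subsec: method} and the class of random integrands in Section~\ref{subsec: model}.

\subsection{The Adaptive Trapezoidal Method}
\label{subsec: method}

\paragraph{Notation}
A \emph{grid} is a finite set $X = \{a = x_0 < \dots < x_n = b\}$.
For $f \in C([a,b])$, let $f_X$ be the vector of values of $f$ on $X$ and let $L_X f$ be their piecewise linear interpolant.
The trapezoidal rule on $X$ and its signed error are
\[
T_X(f) \defeq I(L_X f), \qquad \epsilon_X(f) \defeq I(f) - T_X(f).
\]
The trapezoidal rule with $n$ equal cells on $[a,b]$ is written $\texttt{Trap}(f,a,b,n)$.

Algorithm~\ref{alg: adaptrap} is the method analysed by \citet{Fisher2019}.
Its parameters are a number of cells $m$, a number of subintervals $k$ and a factor $\rho$ that rescales the tolerance.

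\begin{algorithm}[H]
\caption{Adaptive Trapezoidal Method}\label{alg: adaptrap}
\begin{algorithmic}[1]
\Statex $\texttt{AdapTrap}_{\rho,m,k}(f^*,a,b,\tau)$:
\State $Q_1 \gets \texttt{Trap}(f^*,a,b,m)$, \; $Q_2 \gets \texttt{Trap}(f^*,a,b,2m)$
\If{$|Q_2 - Q_1| < \tau$}
\State \Return $Q_2$
\Else
\State \Return $\sum_{i=1}^{k} \texttt{AdapTrap}_{\rho,m,k}\big(f^*,\, a + \tfrac{i-1}{k}(b-a),\, a + \tfrac{i}{k}(b-a),\, \rho\tau\big)$
\EndIf
\end{algorithmic}
\end{algorithm}

The error of the method is $\epsilon_{\rho,m,k,\tau} \defeq I(f^*) - \texttt{AdapTrap}_{\rho,m,k}(f^*,a,b,\tau)$, with the value $\infty$ assigned to a run that never ends.

\subsection{Gaussian Models for the Integrand}
\label{subsec: model}

Let $f^*$ have a centred Gaussian law $\Prob$ on $C([a,b])$, with expectation $\E$ and variance $\Var$.
Only two basic properties of such laws are needed \citep{Bogachev1998}.
First, continuous linear functionals of $f^*$ are jointly Gaussian, so that uncorrelated families of them are independent.
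Second, the covariance function is bounded, so that Fubini's theorem allows covariances to be exchanged with integrals over $[a,b]$.

The model has \emph{piecewise linear conditional mean} if
\begin{equation}
\E[\, f^*(x) \mid f^*_X \,] = (L_X f^*)(x) \qquad \text{for every grid $X$ and every $x \in [a,b]$.} \label{eq: hypothesis}
\end{equation}
This is the hypothesis of \citet{Fisher2019}, except that we impose it only on point sets that contain $a$ and $b$.
The model is \emph{non-trivial} if $f^*$ is not almost surely affine.
Trivial models must be excluded, as they are in Appendix~A.1 of that paper, since \texttt{AdapTrap} integrates affine functions exactly.
We measure the amplitude of the model by
\begin{equation}
\lambda \defeq \frac{1}{b-a} \, \Var\!\left[ f^*(a) - 2 f^*\big(\tfrac{a+b}{2}\big) + f^*(b) \right]. \label{eq: lambda}
\end{equation}
For the Wiener covariance $\lambda \min(x,y) + \gamma$, formula \eqref{eq: lambda} returns the coefficient $\lambda$.

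\section{How Often Does \texttt{AdapTrap} Fail?}
\label{sec: result}

The result below contains Proposition~3.1 of \citet{Fisher2019}, in which $k$ is even, and $c$ is the constant obtained in their proof.
Recall that a variable $Z \sim \mathcal{N}(0,s^2)$ satisfies $|Z| < \tau$ with probability $\erf(\tau / (\sqrt{2} s))$, where $\erf(x) \defeq \frac{2}{\sqrt{\pi}} \int_0^x e^{-t^2} \, \mathrm{d}t$.

\begin{prop}
\label{prop: main}
Let $a < b$ and $\rho > 0$, and let $m \geq 1$ and $k \geq 2$ be integers.
Let $\Prob$ be a non-trivial centred Gaussian law on $C([a,b])$ with piecewise linear conditional mean.
Then $\lambda > 0$ and, for all $\tau > 0$,
\[
\Prob(|\epsilon_{\rho,m,k,\tau}| > \tau) \; > \; \erf(c\tau) \left[ 1 - \erf(\sqrt{3} c \tau) \right],
\qquad c \defeq \frac{2\sqrt{2}\, m}{\sqrt{\lambda (b-a)^3}} .
\]
\end{prop}

The proof, given in Appendix~\ref{sec: proof}, explains the form of the bound.
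By \eqref{eq: hypothesis}, the error $I(f^*) - Q_2$ is independent of the data, and hence of its own estimate $Q_2 - Q_1$.
This produces a product of two probabilities.
The variance of a trapezoidal error equals the trapezoidal error on a parabola, so it is divided by $4$ when the cells are halved.
By Pythagoras, the estimate then has $4 - 1 = 3$ times the variance of the error.
This produces the $\sqrt{3}$.

In the original argument the two factors are obtained separately, after a quoted classification has reduced the model to the covariance $\lambda \min(x,y) + \gamma$.
The first factor comes from a calculation with Wiener increments, as the one-node case of the law of the recursion tree \citep[Lem.~A.1, Prop.~A.2]{Fisher2019}.
The second comes from inverting a covariance matrix, integrating the conditional covariance twice and decoupling the cells by the Markov property (their Prop.~A.5).
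Lemma~\ref{lem: grid} replaces the classification and both calculations.
It also covers models, such as the Brownian bridge, that satisfy the stated hypothesis but do not have covariance $\lambda \min(x,y) + \gamma$.

\section{Conclusion}
\label{sec: conclusion}

The failure bound for \texttt{AdapTrap} follows from the orthogonality of interpolation residuals to the data.
That one property determines the error variance on every grid and makes the error independent of the decision to stop.
Since the law of the recursion is never needed, neither $\rho$ nor the parity of $k$ plays any role.

\begin{thebibliography}{99}

\bibitem[Bogachev(1998)]{Bogachev1998}
V.~I. Bogachev.
\emph{Gaussian Measures}.
American Mathematical Society, 1998.

\bibitem[Bryc and Weso{\l}owski(2012)]{Bryc2012}
W.~Bryc and J.~Weso{\l}owski.
Bridges of quadratic harnesses.
\emph{Electronic Journal of Probability}, 17(105):1--25, 2012.

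\bibitem[Clancy et~al.(2014)]{Clancy2014}
N.~Clancy, Y.~Ding, C.~Hamilton, F.~J. Hickernell and Y.~Zhang.
The cost of deterministic, adaptive, automatic algorithms: Cones, not balls.
\emph{Journal of Complexity}, 30:21--45, 2014.

\bibitem[Diaconis(1988)]{Diaconis1988}
P.~Diaconis.
Bayesian numerical analysis.
In \emph{Statistical Decision Theory and Related Topics IV}, volume~1, pages 163--175. Springer, 1988.

\bibitem[Fisher et~al.(2019)]{Fisher2019}
M.~A. Fisher, C.~J. Oates, C.~Powell and A.~Teckentrup.
A locally adaptive Bayesian cubature method.
arXiv:1910.02995, October 2019.
Numbered statements refer to this version; a later version appeared in \emph{AISTATS}, PMLR 108:1265--1275, 2020.

\bibitem[Hammersley(1967)]{Hammersley1967}
J.~M. Hammersley.
Harnesses.
In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume~3, 1967.

\bibitem[Karvonen et~al.(2026)]{Karvonen2026}
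T.~Karvonen, G.~Santin and T.~Wenzel.
Piecewise linear interpolation via kernels.
arXiv:2603.01555, 2026.

\bibitem[Lyness(1983)]{Lyness1983}
J.~N. Lyness.
When not to use an automatic quadrature routine.
\emph{SIAM Review}, 25:63--87, 1983.

\bibitem[Mahsereci and Karvonen(2026)]{Mahsereci2026}
M.~Mahsereci and T.~Karvonen.
Bayesian quadrature.
arXiv:2602.16218, 2026.

\bibitem[Mansuy and Yor(2005)]{Mansuy2005}
R.~Mansuy and M.~Yor.
Harnesses, L\'evy bridges and Monsieur Jourdain.
\emph{Stochastic Processes and their Applications}, 115:329--338, 2005.

\bibitem[Ritter(2000)]{Ritter2000}
K.~Ritter.
\emph{Average-Case Analysis of Numerical Problems}.
Springer, 2000.

\bibitem[Sul'din(1959)]{Suldin1959}
A.~V. Sul'din.
Wiener measure and its applications to approximation methods.~I.
\emph{Izvestiya Vysshikh Uchebnykh Zavedenii. Matematika}, (6):145--158, 1959.

\bibitem[Traub et~al.(1988)]{Traub1988}
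J.~F. Traub, G.~W. Wasilkowski and H.~Wo\'zniakowski.
\emph{Information-Based Complexity}.
Academic Press, 1988.

\end{thebibliography}

\appendix

\section{Average-Case Error of \texttt{AdapTrap}}
\label{sec: proof}

Appendix~\ref{subsec: grid} treats a fixed grid and Appendix~\ref{subsec: main proof} deduces Proposition~\ref{prop: main}.
The hypotheses of the proposition are in force throughout.

\subsection{Error on a Fixed Grid}
\label{subsec: grid}

\begin{lem}
\label{lem: grid}
We have $\lambda > 0$.
For every grid $X = \{x_0 < \dots < x_n\}$, the centred Gaussian variable $\epsilon_X(f^*)$ is independent of $f^*_X$ and has variance $\frac{\lambda}{12} \sum_{i=1}^n (x_i - x_{i-1})^3$.
\end{lem}

\begin{proof}
By \eqref{eq: hypothesis}, every linear combination $Z$ of the entries of $f^*_X$ satisfies
\begin{equation}
\E[ (f^* - L_X f^*)(x) \, Z ] = 0, \qquad x \in [a,b]. \label{eq: orthogonal}
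\end{equation}
Integrating over $x$ shows that $\epsilon_X(f^*)$ is uncorrelated with $f^*_X$, and so independent of it.

For the variance, subtract the chord: put $g \defeq f^* - L_{\{a,b\}} f^*$ and $G(x,y) \defeq \E[g(x) g(y)]$.
On any grid $X$ we have $g - L_X g = f^* - L_X f^*$, and $g_X$ is a linear function of $f^*_X$.
Hence, for $a < y < b$, applying \eqref{eq: orthogonal} to the grid $\{a,y,b\}$ with $Z = g(y)$ shows that $G(\cdot,y)$ is its own interpolant on that grid.
Since $g(a) = g(b) = 0$, the graph of $G(\cdot,y)$ is a triangle with base $[a,b]$ and apex above $y$.
Reading $G(x,y) = G(y,x)$ from the triangles at $y$ and at $x$ gives
\[
\frac{x-a}{y-a} \, G(y,y) \; = \; \frac{b-y}{b-x} \, G(x,x), \qquad a < x < y < b .
\]
Thus $G(y,y) / [(y-a)(b-y)]$ is constant, and by \eqref{eq: lambda} its value at the midpoint is $\lambda/(b-a)$.
If $\lambda$ were zero then the continuous process $g$ would vanish almost surely and the model would be trivial, so $\lambda > 0$.

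The area of the triangle, as a function of $y$, is therefore the parabola
\[
u(y) \; \defeq \; \E[ I(g) \, g(y) ] \; = \; \int_a^b G(x,y) \, \mathrm{d}x \; = \; \frac{b-a}{2} \, G(y,y) \; = \; \frac{\lambda}{2} (y-a)(b-y).
\]
Finally, $\epsilon_X(f^*) = \epsilon_X(g) = I(g) - T_X(g)$ is uncorrelated with $T_X(g)$, so by linearity
\[
\Var[\epsilon_X(f^*)] \; = \; \E[ I(g) \, \epsilon_X(g) ] \; = \; \epsilon_X(u).
\]
A cell of length $h$ contributes $\frac{\lambda}{2} \int_0^h t(h-t) \, \mathrm{d}t = \lambda h^3 / 12$ to $\epsilon_X(u)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop: main}}
\label{subsec: main proof}

\begin{proof}
Let $A_\infty$ be the event that \texttt{AdapTrap} never stops, and let $A_X$ be the event that it stops having evaluated $f^*$ on exactly the grid $X$.
All nodes lie in $a + (b-a)\mathbb{Q}$, so these events form a countable partition.
Subdivision retains all earlier nodes, so the output on $A_X$ is $T_X(f^*)$.
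Whether $A_X$ occurs is decided by finitely many inequalities in the entries of $f^*_X$, so $A_X$ is independent of $\epsilon_X(f^*)$ by Lemma~\ref{lem: grid}.
Hence
\begin{equation}
\Prob(|\epsilon_{\rho,m,k,\tau}| > \tau) \; = \; \Prob(A_\infty) + \sum_X \Prob(A_X) \, \Prob(|\epsilon_X(f^*)| > \tau). \label{eq: total}
\end{equation}

Let $U$ be the uniform grid with $2m$ cells.
Then $A_U = \{ |Q_2 - Q_1| < \tau \}$, where $Q_1$ and $Q_2$ are the two rules of the first step.
Put $\sigma^2 \defeq \lambda (b-a)^3 / (48 m^2)$, so that $c = 1/(\sqrt{6}\sigma)$, and write
\[
I(f^*) - Q_1 \; = \; \epsilon_U(f^*) + (Q_2 - Q_1).
\]
By Lemma~\ref{lem: grid}, the left side has variance $4\sigma^2$, while $\epsilon_U(f^*)$ has variance $\sigma^2$ and is independent of $Q_2 - Q_1$.
Thus $Q_2 - Q_1 \sim \mathcal{N}(0,3\sigma^2)$, and the term $X = U$ of \eqref{eq: total} equals
\[
\erf\left( \frac{\tau}{\sqrt{6}\sigma} \right) \left[ 1 - \erf\left( \frac{\tau}{\sqrt{2}\sigma} \right) \right] \; = \; \erf(c\tau) \left[ 1 - \erf(\sqrt{3} c\tau) \right].
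\]
Since $\Prob(A_U) = \erf(c\tau) < 1$, another event of the partition has positive probability.
Its term in \eqref{eq: total} is positive, because every $\epsilon_X(f^*)$ is Gaussian with positive variance.
The inequality is therefore strict.
\end{proof}

\end{document}
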